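# On the Optimal Size of ReLU Networks for Parallel and Compositional Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to approximate a composite function by a neural network is to give each constituent its own subnetwork, so that the costs add. To our knowledge, it was not known whether this is optimal, even for unrelated functions of disjoint inputs. We answer this question for ReLU networks with unrestricted real weights, measuring error in $L^p$, $p<\infty$, under an arbitrary input distribution. For parallel tasks, we prove that $n$ unrelated $s$-smooth functions of $t$ variables need $\Theta(\sqrt n\,\varepsilon^{-t/2s})+\tilde{\mathcal O}(n)$ parameters, only $\sqrt n$ times the cost of one. For compositions, we prove that the costs of the constituents add in quadrature. The bound is sharp on every tree, with constants independent of the tree, whenever the allowed Lipschitz constant exceeds one. The main tool is a network of size $\mathcal O(\sqrt S)+\tilde{\mathcal O}(M)$ that reads $M$ arbitrary entries of an $S$-bit table at once.

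## 1 Introduction

Compositional structure is a leading explanation of why deep networks work in high dimension (Mhaskar and Poggio, 2016; Poggio et al., 2017; Schmidt-Hieber, 2020). When a target is assembled from $n$ constituents of $t$ variables each, the exponent of the approximation rate depends on $t$ alone. The ambient dimension then enters through the number of constituents and the graph that connects them. This dependence determines how the cost grows with the problem.

For one constituent the answer is known: an $s$-smooth function of $t$ variables needs $\Theta(\varepsilon^{-t/2s})$ parameters (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). For $n$ constituents there is a gap, already when they sit side by side. Separate subnetworks use $n\varepsilon^{-t/2s}$ parameters, while the VC-dimension argument gives a lower bound of only $\sqrt n\,\varepsilon^{-t/2s}$. The tasks have nothing in common, so one might expect the upper bound to be the truth.

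We show that the lower bound is the truth. **Our contributions** are the following.

- **Parallel tasks.** We determine the optimal size for $n$ unrelated tasks, for all $n$ and all small $\varepsilon$, up to a constant factor and an additive $\tilde{\mathcal O}(n)$ (Theorem 4.1). Networks that keep the tasks separate lose a factor $\sqrt n$.

- **Multi-layer compositions.** If node $v$ alone would cost $w_v$, the whole composition costs $(\sum_v w_v^2)^{1/2}$ in place of $\sum_v w_v$ (Theorem 5.1). For the complete binary tree on $D$ variables with nonexpansive constituents, the optimal size is $\Theta(\sqrt D\,\varepsilon^{-1/s})+\tilde{\mathcal O}(D)$. The construction applies to every acyclic graph, including long recurrences.

- **A common mechanism.** Both results rest on one fact: a ReLU network can read nearly $\sqrt S$ entries of an $S$-bit table for the price of reading one (Theorem 4.2).

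Our upper bounds hold at every input outside a set of arbitrarily small measure, and hence on any prescribed finite set of inputs. We do not prove them in the supremum norm on the whole cube (see Section 6).

## 2 Related Works

**Compositional structure.** Mhaskar and Poggio (2016) and Poggio et al. (2017) obtained a bound of order $D\varepsilon^{-2/s}$ for binary trees, stated for smooth activations. Schmidt-Hieber (2020) and Kohler and Langer (2021) developed the statistical theory for ReLU networks. Wang and E (2025) treated piecewise product targets using mixtures of experts. These constructions assign a separate subnetwork to each constituent. Closest to our regime, Yang and Fan (2026) proved super-approximation rates for compositions of anisotropic Besov functions, with exponents that are optimal in some cases. Our concern is the optimal dependence on the graph together with the accuracy.

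**Bit extraction.** Storing many bits in one weight goes back to Bartlett et al. (1998). It gives the optimal rates for a single function (Yarotsky, 2018; Lu et al., 2021; Shen et al., 2022; Siegel, 2023), which match the capacity bounds of Goldberg and Jerrum (1995) and Bartlett et al. (2019). In these constructions each lookup pays for its own extraction. Fan et al. (2026) store function values by the Chinese remainder theorem in fixed-size networks with super-expressive activations. We use that theorem to let many lookups share one extraction in a ReLU network.

**Amortized computation.** Boolean circuits can evaluate many copies of the same hard function at about the cost of one (Uhlig, 1974). Batch codes (Ishai et al., 2004) and multiselection circuits (Holmgren and Rothblum, 2024) amortize table lookups at a cost linear in the table. Encoding a database by residues, and requesting several residues together, is used in private information retrieval (Gentry and Ramzan, 2005; Groth et al., 2010). Our cost is the square root of the table size, which is why a saving appears even for distinct functions.

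**Coarse routing.** Wang and E (2025) observe that an inaccurate router still selects a valid local expert when the regions overlap. We apply this observation to all nodes of a graph at once. Using a coarse sequential pass to parallelize a fine one is also the principle of the parareal method (Lions et al., 2001).

## 3 Preliminaries

**Basic notations.** Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Distances and Lipschitz constants refer to the maximum norm $|\cdot|_\infty$. We fix an integer $t\ge1$ and reals $s\ge1$, $\Lambda>0$, $R\ge1$, and we put
$$\gamma=t/s.$$
Positive constants $c$, $C$ and $\varepsilon_0\le 1/2$ depend only on $(s,t,\Lambda,R)$ and may change from line to line. They never depend on $n$ or on the graph. The notation $\tilde{\mathcal O}$ hides powers of the logarithm displayed in the corresponding theorem.

### 3.1 Networks and function classes

**ReLU networks.** A network is a finite directed acyclic graph, so skip connections are allowed. Each hidden unit applies $\mathrm{ReLU}(z)=\max\{z,0\}$ to an affine function of its predecessors, and each output unit is affine. The *size* is the number of weights and biases, that is, the number of edges plus the number of non-input units. Weights are arbitrary real numbers.

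**Constituents.** Let $r=\lceil s\rceil-1$. The norm $\|f\|_{\mathcal C^s}$ is the largest of the supremum norms of $\partial^\alpha f$ for $|\alpha|\le r$ and the $(s-r)$-Hölder seminorms of $\partial^\alpha f$ for $|\alpha|=r$. Constituents belong to
$$\mathcal B=\{f:[0,1]^t\to[0,1]\ :\ \|f\|_{\mathcal C^s}\le R,\ \ f\text{ is }\Lambda\text{-Lipschitz}\}.$$

**Optimal size.** Fix $p\in[1,\infty)$, and let $\mathcal F$ be a class of scalar- or vector-valued maps on $[0,1]^D$. We denote by $\mathcal W(\mathcal F,\varepsilon)$ the least $W$ with the following property. For every $F\in\mathcal F$ and every Borel probability measure $\mu$, some network $\Phi$ of size at most $W$ satisfies
$$\big\|\,|F-\Phi|_\infty\big\|_{L^p(\mu)}\le\varepsilon .$$
None of our bounds depends on $p$.

### 3.2 Classical results

**Theorem 3.1** (Warren, 1968, in the form stated by Bartlett et al., 2019). *Let $P_1,\dots,P_m$ be polynomials of degree at most $k$ in $W\le m$ real variables. Then the vector $(\mathbf 1[P_i(\theta)>0])_{i\in[m]}$ takes at most $2(2emk/W)^W$ values.*

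**Theorem 3.2** (Boolean circuits).

1. *There is a sorting network for $M$ records with $\mathcal O(M\log^2M)$ comparators* (Batcher, 1968).
2. *Primality of $\ell$-bit integers has circuits of size $\ell^{\mathcal O(1)}$* (Agrawal et al., 2004).
3. *Given $M\le2^\ell$ moduli of $\mathcal O(\ell)$ bits, circuits of size $M\ell^{\mathcal O(1)}$ compute each of the following: the subproducts along a balanced binary tree; all residues of a given $\mathcal O(M\ell)$-bit integer; and, when the moduli are distinct primes, the least nonnegative integer with given residues* (Schönhage and Strassen, 1971; Borodin and Moenck, 1974).

## 4 Theory for Parallel Tasks

We begin with constituents that do not interact.

### 4.1 Unrelated functions of disjoint inputs

Let $\mathcal F_n^{\rm par}$ be the class of maps
$$F(x_1,\dots,x_n)=\big(f_1(x_1),\dots,f_n(x_n)\big),\qquad x_v\in[0,1]^t,\quad f_v\in\mathcal B.$$
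No relation is assumed among the functions or among the inputs.

### 4.2 Theoretical results and insights

**Theorem 4.1** (Main result). *For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\big(\sqrt n\,\varepsilon^{-\gamma/2}+n\big)\ \le\ \mathcal W(\mathcal F_n^{\rm par},\varepsilon)\ \le\ \underbrace{C\sqrt n\,\varepsilon^{-\gamma/2}}_{\text{shared memory}}+\underbrace{Cn\log^C(n/\varepsilon)}_{\text{work for individual tasks}} .$$

The two bounds always agree up to logarithmic factors. They agree up to a constant when $n\le\varepsilon^{-\gamma}/\log^{2C}(n/\varepsilon)$.

**Improvement over separate subnetworks.** Suppose that no hidden unit serves two outputs. Take a hardest pair $(f,\mu)$ for $n=1$, set every $f_v=f$, and give all tasks the same input drawn from $\mu$. Each subnetwork must then solve the single-task problem. So such networks need size $cn\varepsilon^{-\gamma/2}$ in the worst case, and attaining the optimal size requires sharing units.

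The upper bound comes from the following exact statement.

**Theorem 4.2** (Simultaneous retrieval). *For every table $T\in\{0,1\}^S$ and every $M\ge1$, there is a ReLU network of size at most*
$$C\sqrt S+CM\log^C(S+M)$$
*that maps any $M$ addresses $i_1,\dots,i_M\in[S]$, written in binary, to $(T_{i_1},\dots,T_{i_M})$. Here $C$ is an absolute constant.*

**Key insight.** Ordinary bit extraction stores $B$ bits in each of $S/B$ weights and spends $\mathcal O(B)$ units to open one weight. Opening $M$ weights therefore costs $S/B+MB\ge\sqrt{MS}$. The proof in Appendix A avoids this as follows.

> *If the data are stored as residues, the requested weights can be merged into one number, and only that number has to be opened.*

- **Storage.** Each short word of the table has its own prime. A weight $\theta$ holds a block of words as its residues.
- **Merging.** Suppose request $i$ wants $\theta_i\bmod q_i$, and let $\Pi=\prod_iq_i$. The integer $\sum_i\theta_i\Pi/q_i$ is barely longer than a single weight, yet its residue modulo $q_i$ determines answer $i$.
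- **Extraction.** Multiplying a long number by a short one costs only the length of the short one. The sole long computation is one division by $\Pi$.

## 5 Theory for Multi-layer Compositions

**Key question.** In a composition, the entry needed at one node depends on the values computed at earlier nodes.

> *Can lookups share one extraction when each depends on the result of the previous one?*

**A naive limitation.** Theorem 4.2 needs all addresses in advance. Applied one layer at a time, it saves nothing on a chain.

**Overview of our result.** A rough evaluation of the graph locates the arguments of every node to within a few cells. All these cells can then be requested together.

### 5.1 Functions on a computation graph

A *graph* $G$ has $D$ inputs and $n$ nodes listed in topological order. Each node has an ordered list of $t$ arguments, each of which is an input or an earlier node. Every input is used, so $D\le tn$. Some nodes are designated as outputs.

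Given constituents $f_v\in\mathcal B$ and a point $x\in[0,1]^D$, input $j$ has the value $y_j=x_j$, and node $v$ has the value
$$y_v=f_v(z_v),\qquad z_v=(y_u)_{u\in\arg(v)} .$$
The resulting maps from inputs to outputs form the class $\mathcal F_G$.

A *source* is a node whose arguments are all inputs. The *height* $h(v)$ is the largest number of edges on a path from a source to $v$. If $G$ has a single output to which every node leads, the *depth* $d(v)$ is the largest number of edges on a path from $v$ to that output.

Such a graph is a *tree* if every input and every non-output node occurs exactly once as an argument. A tree is *complete* if all inputs are equally far from the output.

### 5.2 Theoretical results and insights

For $\Lambda\ge1$, an error at node $v$ may be amplified by $\Lambda^{d(v)}$. Approximating $f_v$ alone to accuracy $\varepsilon\Lambda^{-d(v)}$ has a cost of order
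$$w_v=\big(\Lambda^{d(v)}/\varepsilon\big)^{\gamma/2}.$$
We write $H=\sum_vw_v^2$.

**Theorem 5.1** (Main result). *Let $t\ge2$, let $R\ge R_0(s,t,\Lambda)$, and let $G$ be a tree. Assume either that $\Lambda>1$, or that $\Lambda=1$ and $G$ is complete. Then for all $0<\varepsilon\le\varepsilon_0$,*
$$c\Big(\sum_vw_v^2\Big)^{1/2}+cn\ \le\ \mathcal W(\mathcal F_G,\varepsilon)\ \le\ C\Big(\sum_vw_v^2\Big)^{1/2}+Cn\log^C(2H).$$
*If $\Lambda>1$, the bound $\mathcal W(\mathcal F_G,\varepsilon)\le C(\sqrt H+n)\log^C(2H)$ holds for every graph with a single output to which all nodes lead.*

The condition on $R$ is used only in the lower bound. The upper bound is a case of the next theorem, which allows any graph and any distribution of the error among its nodes.

**Theorem 5.2** (General graphs). *Let $G$ be any graph, and choose tolerances $\delta_v>0$. Put $e_u=0$ at the inputs and*
$$e_v=\delta_v+\Lambda\max_{u\in\arg(v)}e_u$$
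*at the nodes. Assume that all $e_v\le1$, and let $\ell=\log(2n/\min_v\delta_v)$. For all constituents in $\mathcal B$, every $\mu$ and every $\eta>0$, there is a network of size at most*
$$\underbrace{C\Big(\sum_v\delta_v^{-\gamma}\Big)^{1/2}}_{\text{shared memory}}+\underbrace{C\ell^C\sum_v(e_v/\delta_v)^t}_{\text{routing and evaluation}}$$
*with outputs $\hat y_v\in[0,1]$, such that $|\hat y_v-y_v|\le e_v$ for all $v$ outside a set of $\mu$-measure at most $\eta$.*

**Key insight.** The proof in Appendix B evaluates the graph repeatedly and halves the tolerances each time.

> *Each pass routes the next one, so a pass needs only one call to memory, however deep the graph is.*

- The previous pass gives each node a short list of cells that is guaranteed to contain its new argument.
- The local data for all lists are fetched together. The sequential evaluation then works only with short numbers.
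- The tables grow geometrically, so the last pass dominates the memory cost.

The following case shows that the saving survives on graphs of depth comparable to $n$.

**Corollary 5.3** (Stable graphs of any depth). *Let $\Lambda\le1$, let every node of $G$ be an output, and put $A=\sum_{j=0}^{\max_vh(v)}\Lambda^j$. For $0<\varepsilon\le\varepsilon_0$,*
$$\mathcal W(\mathcal F_G,\varepsilon)\le C\sqrt n\,(A/\varepsilon)^{\gamma/2}+CnA^t\log^C(n/\varepsilon).$$
*If $\Lambda<1$, then $A\le1/(1-\Lambda)$. In that case, for $t,n\ge2$, the recurrence*
$$y_v=f_v(y_{v-1},x_v),\qquad v\in[n],$$
*with inputs $y_0\in[0,1]$ and $x_v\in[0,1]^{t-1}$, also satisfies $\mathcal W(\mathcal F_G,\varepsilon)\ge c(\sqrt n\,\varepsilon^{-\gamma/2}+n)$.*

**Comparison with prior constructions.** Table 1 compares our results with the bound obtained by placing an optimal single-function network at each node.

*Table 1. Network size up to constant factors. The last column omits an additive $\tilde{\mathcal O}(n)$.*

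| Target | One subnetwork per node | Optimal size |
|---|---|---|
| $n$ parallel tasks | $n\,\varepsilon^{-t/2s}$ | $\sqrt n\,\varepsilon^{-t/2s}$ |
| Complete binary tree, $\Lambda=1$ | $D\,\varepsilon^{-1/s}$ | $\sqrt D\,\varepsilon^{-1/s}$ |
| Any tree, $\Lambda>1$ | $\sum_vw_v$ | $(\sum_vw_v^2)^{1/2}$ |
| Recurrence of length $n$, $\Lambda<1$ | $n\,\varepsilon^{-t/2s}$ | $\sqrt n\,\varepsilon^{-t/2s}$ |

## 6 Conclusion and Future Work

We determined how the optimal size of a ReLU network grows with the number of constituents in its target. For parallel tasks, for the trees of Theorem 5.1 and for contractive recurrences, the individual costs add in quadrature.

**The supremum norm.** Our lower bounds also apply to uniform approximation on the whole cube. Our networks, however, may fail near the boundaries of their digitization cells. The usual repair takes medians of shifted copies (Lu et al., 2021; Siegel, 2023). The number of copies grows at least linearly with the input dimension, which cancels the saving. Whether the square-root law holds in that norm remains open.

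**Precision and stability.** As in the optimal constructions for one function, some weights have very many digits. The saving is in the number of parameters, and the total number of stored bits does not decrease. We also do not know the optimal dependence on depth for unbalanced graphs at the critical value $\Lambda=1$.

---

# Appendix

## A Proofs in Section 4

### A.1 Exact arithmetic in ReLU networks

A *register* is a single unit that holds a nonnegative integer. Only finitely many valid inputs occur below, so each register has a known upper bound. The following operations are exact.

- **Boolean circuits.** For bits, $a\wedge b=\mathrm{ReLU}(a+b-1)$ and $\neg a=1-a$. So a circuit with $k$ gates costs $\mathcal O(k)$. Forming a register from $k$ binary digits also costs $\mathcal O(k)$.

- **Multiplication.** If $b$ is a bit and $0\le Y\le\bar Y$, then $bY=\mathrm{ReLU}(Y-\bar Y(1-b))$. So a conditional copy or swap of registers costs $\mathcal O(1)$. Multiplying a register by an integer given as $k$ bits costs $\mathcal O(k)$, whatever the length of the register.

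- **Comparison.** For integers, $\mathbf 1[a\ge b]=\mathrm{ReLU}(a-b+1)-\mathrm{ReLU}(a-b)$.

- **Long division.** Let $Z$ and $\Pi\ge1$ be registers with $Z<2^k\Pi$. For $j=k-1,\dots,0$, compute $b_j=\mathbf 1[Z\ge2^j\Pi]$ and replace $Z$ by $Z-b_j2^j\Pi$. At cost $\mathcal O(k)$, this gives the bits of the quotient and a register holding $Z\bmod\Pi$. With $\Pi=1$ it gives the binary expansion of $Z$.

**Lemma A.1** (Digitization). *Let $\mu$ be a probability measure on $[0,1]^D$, let $\eta>0$, and let $m\ge1$. There is a network of size $\mathcal O(Dm)$ that, outside a set of $\mu$-measure at most $\eta$, outputs the binary digits of a point $\hat x\in[0,1]^D\cap2^{-m}\mathbb Z^D$ with $|\hat x-x|_\infty\le2^{-m}$.*

*Proof.* The marginals of $\mu$ have countably many atoms. Hence there is $\tau\in(0,1)$ such that, almost surely, none of the numbers $Z_j=2^mx_j+\tau$ is an integer. Choose $\xi>0$ so that, with probability at least $1-\eta$, every $Z_j$ is at distance at least $\xi$ from $\mathbb Z$.

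Run long division on $Z_j<2^{m+1}$ with $\Pi=1$, replacing $a-b$ by $(a-b)/\xi$ in each comparison. On the event above, all comparisons are exact. We obtain the digits of $\lfloor Z_j\rfloor\in[0,2^m]$ and set $\hat x_j=2^{-m}\lfloor Z_j\rfloor$. ∎

### A.2 Proof of Theorem 4.2

We first give every address its own prime, without storing a list of primes.

**Lemma A.2.** *Let $N$ be sufficiently large and let $\ell=\lceil3\log N\rceil$. Some Boolean circuit of size $\ell^{\mathcal O(1)}$ computes an injective map $q$ from $\{0,\dots,N-1\}$ to the primes in $[2^\ell,2^{\ell+2})$.*

*Proof.* Put $X=2^\ell\ge N^3$ and $k=\lceil C\ell^2\rceil$. Draw integers $o_1,\dots,o_k$ independently and uniformly from $[X,2X)$.

By Chebyshev's estimate, for each $a<N$ the interval $[X+a,2X+a)$ contains at least $cX/\ell-N\ge c'X/\ell$ primes. So, for large $C$, the probability that no $o_i+a$ is prime is at most $(1-c'/\ell)^k\le1/(4N)$. The probability that two offsets differ by less than $N$ is at most $k^2N/X\le1/4$.

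Fix offsets that avoid all these events. Let $q(a)=o_i+a$ for the first $i$ that gives a prime. The intervals $[o_i,o_i+N)$ are disjoint, so $q$ is injective. The size bound follows from Theorem 3.2(2). ∎

Now let $N=S+M$. For bounded $N$ a Boolean circuit of bounded size suffices, so we may assume that Lemma A.2 applies. In this proof, $\tilde{\mathcal O}(M)$ means $M\ell^{\mathcal O(1)}$.

**Storage.** Cut $T$ into $V=\lceil S/\ell\rceil$ words $\tau_0,\dots,\tau_{V-1}\in[0,2^\ell)$. Group them into blocks of at most $b=\lceil\sqrt S/\ell\rceil$ consecutive words. This gives $P=\lceil V/b\rceil\le\sqrt S+2$ blocks.

Put $B=b(\ell+2)=\mathcal O(\sqrt S+\ell)$. By the Chinese remainder theorem, each block has an integer $0\le\theta<2^B$ with
$$\theta\equiv\tau_a\pmod{q(a)}\qquad\text{for every word }a\text{ in the block}.\tag{1}$$
Arrange these integers in an array $(\theta_{g,k})$ with $K=\ell^3$ columns and $L=\lceil P/K\rceil$ rows, padded with zeros.

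**Step 1: making the requests distinct.** A Boolean circuit converts the bit addresses into word addresses and sorts them, keeping their original positions. If the $i$-th address repeats its predecessor, it is replaced by the dummy address $V+i-1<N$. Call the resulting distinct addresses $a_1,\dots,a_M$.

The circuit computes $q_i=q(a_i)$ and the position $(g_i,k_i)$ of the block containing $a_i$, using $(1,1)$ for a dummy. It also computes the subproducts $\Pi_I=\prod_{i\in I}q_i$ along a balanced binary tree of intervals $I\subset[M]$. Write $\Pi=\Pi_{[M]}<2^{M(\ell+2)}$. This step costs $\tilde{\mathcal O}(M)$.

**Step 2: reading the weights.** For each $k\in[K]$, use Theorem 3.2(3) to compute $U_k\in[0,\Pi)$ with
$$U_k\equiv\mathbf 1[k_i=k]\pmod{q_i}\qquad\text{for all }i\in[M],$$
and place it in a register. The total cost is $\tilde{\mathcal O}(M)$, since $K=\ell^3$. Next form the registers
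$$Y_g=\sum_{k\in[K]}\theta_{g,k}U_k,\qquad g\in[L].$$
The numbers $\theta_{g,k}$ are edge weights, so this costs $\mathcal O(P)$. We have $Y_g<K2^B\Pi$. By (1), every non-dummy request satisfies
$$Y_{g_i}\equiv\theta_{g_i,k_i}\equiv\tau_{a_i}\pmod{q_i}.\tag{2}$$

**Step 3: delivering $Y_{g_i}$ to request $i$.** Create $L$ records with key $g$, flag $0$ and payload $Y_g$. Create $M$ further records with key $g_i$, flag $1$, index $i$ and payload $0$. Each payload is a register, and all other fields are written in bits.

Sort the records by key and then by flag. Scan them in order, letting each flagged record copy its predecessor's payload. Then sort by flag and index. Request $i$ now holds $Y_{g_i}$.

A comparator costs $\mathcal O(\ell)$, so by Theorem 3.2(1) this step costs
$$\mathcal O\big((L+M)\ell^3\big)=\mathcal O(P)+\tilde{\mathcal O}(M).$$

**Step 4: merging.** Put $Z_{\{i\}}=Y_{g_i}$. For an interval $I$ with children $I'$ and $I''$, put
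$$Z_I=Z_{I'}\Pi_{I''}+Z_{I''}\Pi_{I'}.$$
The subproducts are available in bits, so computing $Z_I$ costs $\mathcal O(|I|\ell)$. The whole tree costs $\tilde{\mathcal O}(M)$. At its root we obtain
$$Z=\sum_{i\in[M]}Y_{g_i}\,\frac{\Pi}{q_i}<MK2^B\Pi^2.\tag{3}$$

**Step 5: one long division.** By (3), $Z<2^k\Pi$ for a fixed $k=B+\mathcal O(M\ell)$. Long division gives $Z\bmod\Pi$ at cost $\mathcal O(B+M\ell)$. Expanding this remainder into bits costs $\mathcal O(M\ell)$.

**Step 6: decoding.** By (2) and (3), every non-dummy request satisfies
$$Z\equiv\tau_{a_i}\,(\Pi/q_i)\pmod{q_i}.$$
The primes are distinct, so $\Pi/q_i$ is invertible modulo $q_i$. Using Theorem 3.2(3), compute all residues $Z\bmod q_i$ from $Z\bmod\Pi$, and also all numbers
$$(\Pi/q_i)\bmod q_i=(\Pi\bmod q_i^2)/q_i .$$
Modular division now gives $\tau_{a_i}$ exactly, because $\tau_{a_i}<2^\ell\le q_i$.

Finally, copy the answers into the dummy positions by a scan, restore the original order, and select the requested bit of each word. This step costs $\tilde{\mathcal O}(M)$.

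**The final estimate.** The total size is $\mathcal O(P+B)+\tilde{\mathcal O}(M)=\mathcal O(\sqrt S)+\tilde{\mathcal O}(M)$. ∎

### A.3 A local code for smooth functions

We use a multiscale form of the coding of Kolmogorov and Tikhomirov (1959). The *cells of level $j$* are the $2^{tj}$ dyadic cubes of side $2^{-j}$. They are half-open except on the upper faces of $[0,1]^t$, so they partition the cube.

**Lemma A.3.** *There is a constant $C_0\ge1$ such that, for each $f\in\mathcal B$, every cell can be given a label of at most $C_0$ bits with the following property. Let $J\ge0$ and $m\ge\max\{1,sJ\}$ be integers. There is a Boolean circuit of size $Cm^C$, independent of $f$, that receives a point $z\in[0,1]^t\cap2^{-m}\mathbb Z^t$ and the labels of the cells of levels $0,\dots,J$ containing $z$. It returns a number in $[0,1]\cap2^{-m}\mathbb Z$ within $C_02^{-sJ}$ of $f(z)$.*

*Proof.* For $|\alpha|\le r$, put $\Delta_{j,\alpha}=2^{-\lceil j(s-|\alpha|)\rceil}$. Let $I$ be a cell of level $j$ with lower corner $c_I$. Let $a_{I,\alpha}$ be a nearest multiple of $\Delta_{j,\alpha}$ to $\partial^\alpha f(c_I)$. For a child $I'$ of $I$, define the prediction
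$$\tilde a_{I',\alpha}=\sum_{|\nu|\le r-|\alpha|}a_{I,\alpha+\nu}\frac{(c_{I'}-c_I)^\nu}{\nu!}.$$
Since $\Delta_{j,\alpha+\nu}2^{-j|\nu|}\le2^{-j(s-|\alpha|)}$, Taylor's theorem gives
$$|a_{I',\alpha}-\tilde a_{I',\alpha}|\le C2^{-j(s-|\alpha|)}\le C'\Delta_{j+1,\alpha}.$$
Thus the integers
$$a_{I',\alpha}/\Delta_{j+1,\alpha}-\lfloor\tilde a_{I',\alpha}/\Delta_{j+1,\alpha}\rfloor$$
are bounded by a constant. They form the label of $I'$. The label of the level-0 cell lists its bounded integers $a_{I,\alpha}$.

From the given labels, the circuit recovers the coefficients level by level, using exact rational arithmetic on $\mathcal O(m)$-bit numbers. For the level-$J$ cell $I$ containing $z$, it evaluates $\sum_{|\alpha|\le r}a_{I,\alpha}(z-c_I)^\alpha/\alpha!$. By Taylor's theorem, this is within $C2^{-sJ}$ of $f(z)$. Clipping to $[0,1]$ and rounding add at most $2^{-m}\le2^{-sJ}$ to the error. ∎

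### A.4 Two lemmas for the lower bounds

**Lemma A.4** (Bumps). *Fix a cube $\Omega\subset[0,1]^t$. For all sufficiently small $a>0$, there are $Q\ge ca^{-\gamma}$ points $z^1,\dots,z^Q\in\Omega$ with the following property. For every $\sigma\in\{0,1\}^Q$, some smooth function $b_\sigma:[0,1]^t\to[0,a]$, supported in the interior of $\Omega$, satisfies*
$$b_\sigma(z^i)=a\sigma_i,\qquad\|b_\sigma\|_{\mathcal C^s}\le1,\qquad\mathrm{Lip}(b_\sigma)\le\min\{1,\Lambda\}.$$
*The constants may also depend on the side length of $\Omega$.*

*Proof.* Divide $\Omega$ into $k^t$ equal cubes with centers $z^i$. In cube $i$, place a rescaled copy of a fixed smooth bump, with height $a\sigma_i$. Since $s\ge1$, both the $\mathcal C^s$ norm and the Lipschitz constant of the sum are at most $Cak^s$. Take $k=\lfloor ca^{-1/s}\rfloor$ with $c$ small. ∎

The next lemma is the counting argument of Goldberg and Jerrum (1995), adapted to mean error.

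**Lemma A.5** (Counting). *Let $\mathcal F$ be a class of maps on $[0,1]^D$. Suppose there are points $x^1,\dots,x^Q$, a set $O$ of output coordinates and a number $y_*$ such that, for each $\sigma\in\{0,1\}^{[Q]\times O}$, some $F\in\mathcal F$ satisfies*
$$F_v(x^i)=y_*+16\varepsilon\sigma_{i,v}\qquad(i\in[Q],\ v\in O).$$
*If $W=\mathcal W(\mathcal F,\varepsilon)$ satisfies $D\le2tW$, then $W\ge c\sqrt{Q|O|}$.*

*Proof.* Put $N=Q|O|$, and let $\mu$ be uniform on the points $x^i$. Associate with each network $\Phi$ the vector of $N$ tests $\mathbf 1[\Phi_v(x^i)>y_*+8\varepsilon]$.

If the $L^p(\mu)$ error is at most $\varepsilon$, then by Markov's inequality at most $Q/8$ points have error $8\varepsilon$ or more. The test vector is then within Hamming distance $N/8$ of $\sigma$. A Hamming ball of that radius has at most $2^{2N/3}$ elements. So networks of size at most $W$ produce at least $2^{N/3}$ test vectors.

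On the other hand, there are $(W+D)^{\mathcal O(W)}$ architectures. Fix one. For each test and each of the at most $2^W$ on/off assignments to the hidden units, replace every ReLU by the identity or by zero. The preactivations and the tested output minus its threshold become at most $W+1$ polynomials of degree at most $W$ in the parameters.

Taken in topological order, the signs of these polynomials determine the true activations and hence all tests. By Theorem 3.1, one architecture gives at most $2\big(2eN(W+1)2^W\big)^W$ test vectors.

Comparing the two counts gives $N\le CW(W+\log N)$. Since $\log N\le C\sqrt N$, it follows that $W\ge c\sqrt N$. ∎

### A.5 Proof of Theorem 4.1

**Upper bound.** Let $J$ be the least integer with $(C_0+\Lambda)2^{-sJ}\le\varepsilon/2$, and let $m=\lceil sJ\rceil$. Put the labels of levels $0,\dots,J$ of all $n$ functions into one table. It has $S=\mathcal O(n2^{tJ})=\mathcal O(n\varepsilon^{-\gamma})$ bits.

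Digitize the input by Lemma A.1 with $\eta=(\varepsilon/2)^p$. Use Theorem 4.2 to fetch the $M=\mathcal O(n(J+1))$ bits that label the cells containing the points $\hat x_v$. Decode by Lemma A.3, and clip each output to $[0,1]$ using $\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$.

The size is at most $C\sqrt S+Cn\log^C(n/\varepsilon)$. Outside the exceptional set, each error is at most $C_02^{-sJ}+\Lambda2^{-m}\le\varepsilon/2$. On that set it is at most $1$. Hence the $L^p(\mu)$ error is at most $\varepsilon/2+\eta^{1/p}=\varepsilon$.

**Lower bound.** There are $n$ output units, so $\mathcal W\ge n=D/t$. Apply Lemma A.4 with $\Omega=[0,1]^t$ and $a=16\varepsilon$, choosing the bump pattern of each $f_v$ separately. The points $x^i=(z^i,\dots,z^i)$ satisfy the hypothesis of Lemma A.5 with $O=[n]$ and $y_*=0$. Therefore $\mathcal W\ge c\sqrt{nQ}\ge c'\sqrt n\,\varepsilon^{-\gamma/2}$. ∎

## B Proofs in Section 5

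### B.1 Proof of Theorem 5.2

We first define a sequence of approximate evaluations and then show how a small network computes them.

**The passes.** Put $C_1=C_0+\Lambda$ and $\kappa_v=e_v/\delta_v\ge1$. Let $k_0=\lceil\log(C_1/\min_v\delta_v)\rceil$. For $k=k_0,\dots,0$, let $J_{v,k}$ be the least integer $J\ge0$ with
$$C_12^{-sJ}\le2^k\delta_v .$$
Then $J_{v,k_0}=0$ for all $v$. Put $m=1+\lceil s\max_vJ_{v,0}\rceil$. All of $k_0$, $m$ and $J_{v,k}$ are $\mathcal O(\ell)$.

Digitize the input once by Lemma A.1, and work outside its exceptional set. In pass $k$, input $j$ has the value $\hat x_j$. For the nodes in topological order, let $z_v^{(k)}$ collect the pass-$k$ values of the arguments of $v$. Define $y_v^{(k)}$ as the output of the decoder of Lemma A.3 for $f_v$, at level $J_{v,k}$ and at the point $z_v^{(k)}$.

**Accuracy of a pass.** We claim that
$$|y_v^{(k)}-y_v|\le2^ke_v.\tag{4}$$
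By induction along the graph, $|z_v^{(k)}-z_v|_\infty\le2^{-m}+2^k\max_{u\in\arg(v)}e_u$. Since $2^{-m}\le2^{-sJ_{v,k}}$, we obtain
$$|y_v^{(k)}-y_v|\le(C_0+\Lambda)2^{-sJ_{v,k}}+2^k\Lambda\max_{u\in\arg(v)}e_u\le2^ke_v .$$

**Routing.** Fix $v$ and $k$, and write $J=J_{v,k}$. If $J=0$, there is only one cell, and it is the only candidate.

Suppose $J\ge1$, so that $k<k_0$. Minimality of $J$ and the assumption $s\ge1$ give
$$2^k\delta_v<C_12^{-s(J-1)}\le C_12^s2^{-J}.$$
Arguments that are inputs have the same value in every pass. Applying (4) to the other arguments in passes $k$ and $k+1$ yields
$$|z_v^{(k)}-z_v^{(k+1)}|_\infty\le3\cdot2^k\max_{u\in\arg(v)}e_u\le\frac3\Lambda\,2^k\delta_v\kappa_v\le C_2\kappa_v2^{-J}.\tag{5}$$

Call a level-$J$ cell a *candidate* if, in every coordinate, its index differs by at most $\lceil C_2\kappa_v\rceil$ from the index of the cell containing $z_v^{(k+1)}$. There are $\mathcal O(\kappa_v^t)$ candidates, and we pad the list to a fixed length by repetition. The list depends only on pass $k+1$. By (5), it contains the cell of $z_v^{(k)}$.

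**Retrieval and evaluation.** The table for pass $k$ holds, for every $v$, the labels of $f_v$ at levels $0,\dots,J_{v,k}$. Its length is
$$S_k\le C\sum_v2^{tJ_{v,k}}\le C\Big(n+2^{-k\gamma}\sum_v\delta_v^{-\gamma}\Big).$$
A Boolean circuit computes the addresses of the labels of all candidates and of their ancestor cells. This makes $M=\mathcal O(\ell\sum_v\kappa_v^t)$ requests. Since $\kappa_v\le1/\delta_v$, we have $\log(S_k+M)=\mathcal O(\ell)$. One application of Theorem 4.2 answers all the requests.

A second Boolean circuit visits the nodes in topological order. At node $v$, it selects the candidate containing $z_v^{(k)}$ and runs the decoder on the corresponding labels. This computes $y_v^{(k)}$ exactly as defined above, at cost at most $C\ell^C\kappa_v^t$.

**The final estimate.** Pass $k$ has size at most $C\sqrt{S_k}+C\ell^C\sum_v\kappa_v^t$. Moreover,
$$\sum_{k=0}^{k_0}\sqrt{S_k}\le C(k_0+1)\sqrt n+C\Big(\sum_v\delta_v^{-\gamma}\Big)^{1/2}\sum_{k\ge0}2^{-k\gamma/2}.$$
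The first term and the cost $\mathcal O(Dm)$ of digitization are absorbed by $C\ell^C\sum_v\kappa_v^t$, because every $\kappa_v\ge1$. The network outputs $y_v^{(0)}$ clipped to $[0,1]$, and (4) gives the stated accuracy. ∎

### B.2 Proof of Theorem 5.1: upper bound

**Choice of tolerances.** Set
$$\delta_v=\frac{\varepsilon\Lambda^{-d(v)}}{4(h(v)+1)^2}.$$
If a node $u$ is an argument of $v$, then $d(u)\ge d(v)+1$ and $h(u)\le h(v)-1$. Since $\Lambda\ge1$, induction gives
$$e_v\le\frac\varepsilon4\Lambda^{-d(v)}\sum_{j=0}^{h(v)}(j+1)^{-2}\le\frac\varepsilon2\Lambda^{-d(v)}.$$
Thus the bound at the output is at most $\varepsilon/2$, and $e_v/\delta_v\le2(h(v)+1)^2$.

In every case of the theorem, $h(v)\le C\log(2H)$. For $\Lambda>1$, this follows from $h(v)\le\max_ud(u)$ and $H\ge\Lambda^{\gamma d(u)}$ for all $u$. For a complete tree, it follows from $H\ge n$. Consequently $\ell\le C\log(2H)$.

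Theorem 5.2 with $\eta=(\varepsilon/2)^p$ now gives
$$\mathcal W(\mathcal F_G,\varepsilon)\le C\Big(\sum_vw_v^2(h(v)+1)^{2\gamma}\Big)^{1/2}+Cn\log^C(2H).$$
This proves the statement for general graphs.

**Removing the logarithm on trees.** It remains to show that
$$\sum_vw_v^2(h(v)+1)^{2\gamma}\le C\sum_{u\text{ source}}w_u^2.\tag{6}$$

Suppose $\Lambda>1$. Charge each node $v$ to a source $u$ at distance $h(v)$ below it. Then $w_v^2=\Lambda^{-\gamma h(v)}w_u^2$. In a tree, $u$ has at most one ancestor at each distance. So (6) holds with the constant $\sum_{j\ge0}\Lambda^{-\gamma j}(j+1)^{2\gamma}$.

Suppose $\Lambda=1$ and the tree is complete. All $w_v$ are equal, and the number of nodes of height $j$ is $t^{-j}$ times the number of sources. So (6) holds with the constant $\sum_{j\ge0}t^{-j}(j+1)^{2\gamma}$. ∎

### B.3 Proof of Theorem 5.1: lower bound

We construct a constituent that passes on any chosen argument with gain exactly $\Lambda$, under the control of its other arguments. Define the following points of $[0,1]^t$:
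$$P_-=(\tfrac14,\tfrac14,\dots,\tfrac14),\qquad P_+=(\tfrac34,\tfrac14,\dots,\tfrac14),\qquad P_1=(\tfrac58,\tfrac14,\dots,\tfrac14).$$
For $2\le j\le t$, let $P_j$ be $P_+$ with its $j$-th coordinate replaced by $\frac58$.

**Lemma B.1** (Selector). *For $\Lambda\ge1$, there are $\rho>0$ and a smooth $\Lambda$-Lipschitz function $g:[0,1]^t\to[0,1]$ such that $g(P_-)=\frac14$, $g(P_+)=\frac34$, and*
$$g(z)=\tfrac58+\Lambda(z_j-\tfrac58)\qquad\text{whenever }j\in[t]\text{ and }|z-P_j|_\infty\le\rho.$$

*Proof.* Prescribe the displayed affine function near each $P_j$, and prescribe the function $z_1$ near $P_\pm$. Each piece is $\Lambda$-Lipschitz. We compare the prescribed values at the centers.

- The points $P_1,\dots,P_t$ are distinct and have equal values.
- For $j\ge2$, the points $P_j$ and $P_+$ are at distance $\frac38$, and their values differ by $\frac18$.
- For $j\ge2$, the points $P_j$ and $P_-$ are at distance $\frac12$, and their values differ by $\frac38$.
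- Among $P_-$, $P_1$ and $P_+$, the difference of values equals the distance.

The $\Lambda$-Lipschitz inequality is therefore strict for every pair, except in the last case when $\Lambda=1$. In that case the three pieces are the same affine function. Hence, for small $\rho$, the pieces define a $\Lambda$-Lipschitz function with values in $[0,1]$ on the union of the balls of radius $2\rho$ around the centers.

Extend this function to $\mathbb R^t$ with the same Lipschitz constant, and clip it to $[0,1]$. Convolve with a smooth even probability density supported in the ball of radius $\rho$. This preserves the range, the Lipschitz constant, and the affine pieces on the balls of radius $\rho$. ∎

Fix also a smooth, nondecreasing, $1$-Lipschitz function $\psi$ on $[0,1]$ with
$$\psi(0)=\tfrac14,\qquad\psi=\tfrac58\text{ on }[\tfrac12,\tfrac34],\qquad\psi(1)=\tfrac34 .$$
Let $R_0=1+\max\{\|g\|_{\mathcal C^s},\|\psi\|_{\mathcal C^s}\}$. Take $\varepsilon_0$ small enough for Lemma A.4 and so that $16\varepsilon_0\le\min\{\rho,\frac14\}$.

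**Opening a path.** Suppose first that every node uses $g$. Each subtree can be driven to either of the values $\frac14$ and $\frac34$: recursively drive its arguments to $P_-$ or to $P_+$.

Now consider a path to the output. At each node that the path enters through argument $j$, drive the other arguments to the corresponding coordinates of $P_j$. These coordinates lie in $\{\frac14,\frac34\}$, and the subtrees involved have disjoint inputs, so this is possible. A deviation from $\frac58$ is then multiplied by $\Lambda$ at every step of the path, as long as its magnitude is at most $\rho$.

**The term $n$.** Let input $j$ be at distance $d_j$ from the output. Open its path and set $x_j=\frac58\pm\rho\Lambda^{-d_j}$. This gives two points that differ only in coordinate $j$, with outputs $\frac58\pm\rho$. Let $\mu$ be uniform on this list of $2D$ points.

A network of size less than $D/2$ ignores more than $D/2$ inputs. For each ignored input, its errors at the two corresponding points sum to at least $2\rho$. Its $L^1(\mu)$ error is therefore at least $\rho/2>\varepsilon$. Since $D=(t-1)n+1$, we conclude that
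$$\mathcal W(\mathcal F_G,\varepsilon)\ge D/2\ge n/2.\tag{7}$$

**The term $\sqrt H$.** Keep $g$ at all nodes other than the sources. At a source $u$, use
$$f_u(z)=\psi(z_1)+b_{\sigma_u}(z),$$
where $b_{\sigma_u}$ comes from Lemma A.4 with $\Omega=[\frac12,\frac34]^t$ and $a=16\varepsilon\Lambda^{-d(u)}$. This provides $Q_u\ge cw_u^2$ bump centers.

The function $\psi(z_1)$ is constant on $\Omega$, and $b_{\sigma_u}$ vanishes outside $\Omega$. Hence $f_u$ is $1$-Lipschitz, and it belongs to $\mathcal B$. Setting $z_1=0$ or $z_1=1$ gives the value $\frac14$ or $\frac34$, whatever $\sigma_u$ is. So paths can still be opened by inputs that do not depend on the bump patterns.

For each source $u$ and each $i\in[Q_u]$, set the inputs of $u$ to its $i$-th bump center and open the path from $u$. The output at this point is
$$\tfrac58+\Lambda^{d(u)}\cdot16\varepsilon\Lambda^{-d(u)}\sigma_{u,i}=\tfrac58+16\varepsilon\sigma_{u,i}.$$
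By (7), Lemma A.5 applies to these $\sum_uQ_u$ points. Together with (6), it gives
$$\mathcal W(\mathcal F_G,\varepsilon)\ge c\Big(\sum_{u\text{ source}}w_u^2\Big)^{1/2}\ge c'\sqrt H .$$
Averaging this bound with (7) completes the proof. ∎

### B.4 Proof of Corollary 5.3

**Upper bound.** Take $\delta_v=\varepsilon/(2A)$ for all $v$. Induction on the height gives $e_v\le A\delta_v=\varepsilon/2$. Since $A\le n$, we have $\ell=\mathcal O(\log(n/\varepsilon))$. The bound follows from Theorem 5.2 with $\eta=(\varepsilon/2)^p$.

**Lower bound.** There are $n$ output units, so $\mathcal W\ge n\ge D/t$. For odd $v$, let $f_v(y,x)=\Lambda x_1$, where $x_1$ is the first coordinate of $x$. For even $v$, let $f_v=b_{\sigma_v}$, from Lemma A.4 with $\Omega=[0,\Lambda]^t$ and $a=16\varepsilon$.

The argument of an even node $v$ is $(\Lambda x_{v-1,1},x_v)$. So, for each bump center $z^i$, one choice of the inputs places the arguments of all even nodes at $z^i$. Lemma A.5, with $O$ the set of even nodes and $y_*=0$, gives
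$$\mathcal W\ge c\sqrt{\lfloor n/2\rfloor Q}\ge c'\sqrt n\,\varepsilon^{-\gamma/2}.\qquad∎$$
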